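# Robust stability and stabilization of fractional-order interval systems with time-varying delay: a counterexample and a direct proof of a corrected LMI criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Badri and Sojoodi stated LMI conditions for robust stability and stabilization of Caputo interval systems of order $0<\alpha<1$, with a delay satisfying $0\le d(t)\le\tau$ and $\dot d(t)\le\mu<1$. A scalar example shows that both theorems are false as stated, so neither can be proved at full strength. We give a short proof that the stability LMI is sufficient when $\tau$ is replaced in it by any $h\ge\kappa^{1-\alpha}\tau^\alpha$, where $\kappa=1+(1-\mu)^{-1/2}$. This recovers the original stability theorem, read as a statement about state delay, when $\tau\ge\kappa$. For constant delays we find the smallest valid $h$. A corrected output feedback design follows under an additional linear equality constraint.

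## 1. Introduction

Many LMI stability tests are available for integer-order delay systems, and it is natural to ask which remain valid at fractional order. In [2], a transfer principle was proposed for a class of Lyapunov–Krasovskii functionals. In [1], it was applied to a free-weighting-matrix LMI of the type developed in [3]. Together with the interval parametrization of [4], this led to a robust stability theorem and a stabilization theorem.

That application is not valid. The functional (19) of [1] contains a double integral of $\dot x^TZ\dot x$, so it lacks the form required in [1, Remark 1]. Scaling shows that the conclusion must change too. The LMI is invariant under $(A,B,\tau)\mapsto(\lambda A,\lambda B,\tau/\lambda)$, whereas fractional stability is invariant under $(A,B,\tau)\mapsto(\lambda^\alpha A,\lambda^\alpha B,\tau/\lambda)$.

Criteria depending on both the delay and the order are not new. Time-varying delays were treated in [5], a small-gain approach was used in [6], and fractional Jensen inequalities were applied to Riemann–Liouville systems in [7]. We make no comparison of conservatism with these works, since our subject is the particular LMI of [1]. Our method follows the input–output approach to delays [8–10], from which the two endpoint estimates in Lemma 1 are taken. We interpolate between them, and we remove the slowly decaying part of the solution by subtracting the delay-free solution. No Lyapunov–Krasovskii functional or transfer principle is needed.

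The results are as follows:

- Theorems 1 and 2 of [1] fail for a scalar system with constant delay.
- The stability LMI is sufficient with $h\ge\kappa^{1-\alpha}\tau^\alpha$ in place of $\tau$. For constant delays, the exact range of valid $h$ is determined.
- With the same replacement, a full-row-rank output matrix and one equality constraint, an LMI gives stabilizing controllers of prescribed order.

Section 2 sets up the problem and the tools. Section 3 proves the corrected theorems, Section 4 gives the counterexamples, and Section 5 concludes.

**Notations:** We write $Sym(M)=M+M^T$, $|x|_Q^2=x^TQx$ and $x_d(t)=x(t-d(t))$. The symbol $*$ denotes convolution, and $col$ stacks blocks vertically.

## 2. Preliminaries and problem formulation

For $0<\alpha<1$ and continuous $\phi$, consider

$$D^\alpha x=Ax+Bx_d\quad(t>0),\qquad x=\phi\ \text{ on }[-\tau,0].\tag{1}$$

This is the system analyzed in the proof of [1, Theorem 1]. The sentence preceding that theorem instead sets the delayed input to zero; Example 1 refutes both readings.

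As usual, (1) means $x=\phi(0)+I^\alpha(Ax+Bx_d)$, where $I^\alpha$ is convolution on $[0,\infty)$ with $t^{\alpha-1}/\Gamma(\alpha)$. Contraction in an exponentially weighted supremum norm gives a unique continuous solution. The delay is continuous and satisfies

$$0\le d(t)\le\tau,\qquad d(t)-d(s)\le\mu(t-s)\quad(t\ge s\ge0),\qquad \mu<1.\tag{2}$$

This covers the condition $\dot d\le\mu$ of [1]. It forces $\mu\ge0$, since $d$ is bounded below.

The matrices range over entrywise intervals with centers $A_0,B_0$. Let $\gamma_{ij}$ be the radii for $A$. Let column $(i,j)$ of $M_A$ be $\sqrt{\gamma_{ij}}$ times the $i$-th unit vector, and let row $(i,j)$ of $R_A$ be $\sqrt{\gamma_{ij}}$ times the $j$-th unit row. Define $M_B,R_B$ likewise. Then, entry by entry,

$$A=A_0+M_AF_AR_A,\qquad B=B_0+M_BF_BR_B,$$

where $F=diag(F_A,F_B)$ is diagonal and $\|F\|\le1$.

The LMI variables are symmetric matrices $P>0$, $Q\ge0$, $Z>0$, a scalar $\eta>0$, and $N=col(N_1,N_2,N_3,0)$, $T=col(T_1,T_2,T_3,0)$. For $h>0$ and $\zeta=col(x,y,v,w)$, define the symmetric matrix $\Omega_h(A,B)$ by

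$$\begin{aligned}\zeta^T\Omega_h(A,B)\zeta={}&2x^TPv+|x|_Q^2-(1-\mu)|y|_Q^2+h|v|_Z^2-h|w|_Z^2\\&+2\zeta^TN(x-y+hw)+2\zeta^TT(v-Ax-By).\end{aligned}\tag{3}$$

Thus $\Omega_\tau$ is the matrix (17)–(18) of [1]. With $M=-T[M_A\ \ M_B]$ and $R\zeta=col(R_Ax,R_By)$, the robust LMI is

$$\begin{bmatrix}\Omega_h(A_0,B_0)+\eta R^TR&M\\M^T&-\eta I\end{bmatrix}<0.\tag{4}$$

For $h=\tau$ this is (24) of [1], with zero blocks removed and the transposes placed so that the dimensions agree. The placement does not affect our counterexamples, in which $M$ and $R$ vanish.

Put

$$\kappa=1+\frac1{\sqrt{1-\mu}},\qquad c_\alpha=\sup_{\theta>0}\frac{|1-e^{-i\theta}|}{\theta^\alpha}.$$

We call $h$ **admissible** if $h\ge\kappa^{1-\alpha}\tau^\alpha$, or if $d$ is constant and $h\ge c_\alpha\tau^\alpha$.

**Lemma 1:** Assume (2), and let $h$ be admissible. Let $v$ be continuous on $[0,t_1]$, and let $e=I^\alpha v$, with $e(t)=0$ for $t\le0$. Then, with all integrals over $[0,t_1]$,

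$$\int e^TPv\ge0,\qquad(1-\mu)\int|e_d|_Q^2\le\int|e|_Q^2,\qquad\int|e-e_d|_Z^2\le h^2\int|v|_Z^2.\tag{5}$$

**Proof:** Multiplying $v$ by $P^{1/2}$, $Q^{1/2}$ or $Z^{1/2}$ reduces each claim to the identity weight. By (2), the map $t\mapsto t-d(t)$ has an inverse with Lipschitz constant $(1-\mu)^{-1}$. Hence $(1-\mu)\int_0^{t_1}|u_d|^2\le\int_{-\tau}^{t_1}|u|^2$ for every $u\in L^2$, which gives the second claim.

Define $\Delta:L^2(\mathbb R)\to L^2(0,t_1)$ by $\Delta u=u-u_d$. Then

$$\|\Delta u\|_2\le\kappa\|u\|_2,\qquad\|\Delta u\|_2\le\tau\|\dot u\|_2.$$

The first estimate follows from the preceding inequality. The second holds for $u\in H^1(\mathbb R)$, by $|\Delta u(t)|\le\int_{t-\tau}^t|\dot u|$ and Young's inequality.

For $\sigma>0$, let $\Lambda$ be the Fourier multiplier $|\sigma+i\omega|^{-1}$. Then $\|\Delta\Lambda^z\|$ is bounded on $0\le\operatorname{Re}z\le1$. It is at most $\kappa$ on the left edge and at most $\tau$ on the right edge. Hadamard's three-lines theorem, applied to $\langle\Delta\Lambda^zu,g\rangle$, gives

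$$\|\Delta\Lambda^\alpha\|\le\kappa^{1-\alpha}\tau^\alpha.$$

If $d$ is constant, Plancherel's theorem gives $\|\Delta\Lambda^\alpha\|\le\sup_{\omega\ne0}|1-e^{-i\omega d}|\,|\omega|^{-\alpha}\le c_\alpha\tau^\alpha$. So $\|\Delta\Lambda^\alpha\|\le h$ for every admissible $h$.

Extend $v$ by zero, and let $J_\sigma$ be convolution with $e^{-\sigma t}t^{\alpha-1}\mathbf 1_{t>0}/\Gamma(\alpha)$. Its multiplier $(\sigma+i\omega)^{-\alpha}$ has positive real part and the same modulus as that of $\Lambda^\alpha$. Thus $\langle J_\sigma v,v\rangle\ge0$ and $\|\Delta J_\sigma v\|_2\le h\|v\|_2$. As $\sigma\downarrow0$, $J_\sigma v\to e$ uniformly on $[-\tau,t_1]$, which proves the other two claims. ∎

The next lemma collects classical facts about equations without delay. Here $E_{\alpha,\beta}(z)=\sum_{j\ge0}z^j/\Gamma(\alpha j+\beta)$. See [11]; the matrix decay estimates follow from [12, Lemma 4] applied to the Jordan form.

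**Lemma 2** [11, 12]: Let $H$ be Hurwitz, $E(t)=E_{\alpha,1}(Ht^\alpha)$ and $K(t)=t^{\alpha-1}E_{\alpha,\alpha}(Ht^\alpha)$. Then $K$ is locally integrable and $\dot E=HK$. As $t\to\infty$, $E(t)\to0$ and $K(t)=O(t^{-1-\alpha})$. For continuous $g$, the solution of $D^\alpha x=Hx+g$ is $x=Ex(0)+K*g$.

The last lemma is needed only for the negative results.

**Lemma 3:** Let $A,B\in\mathbb C$ and let $d$ be constant. If $s^\alpha=A+Be^{-sd}$ for some $s$ with $\operatorname{Re}s>0$, then (1) has an unbounded solution with real $\phi$.

**Proof:** If $x$ is bounded, taking the Laplace transform of (1) at $s$ gives

$$0=s^{\alpha-1}\phi(0)+Be^{-sd}\int_{-d}^0e^{-sr}\phi(r)\,dr.$$

This fails when $\phi(0)=1$, $0\le\phi\le1$, and $\phi$ is supported sufficiently close to $0$. ∎

## 3. Main results

### 3.1. *Robust stability*

**Theorem 1:** Let $0<\alpha<1$, assume (2), and suppose that (4) is feasible for an admissible $h$. Then (1) is asymptotically stable for all $A,B$ in the intervals. More precisely, $x(t)\to0$ and $\sup_t|x(t)|\le L\|\phi\|_\infty$, with $L$ independent of $\phi$. For a single pair $(A,B)$, the condition $\Omega_h(A,B)<0$ suffices.

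**Proof:** Below, $L$ denotes various constants independent of $\phi$ and of time.

*Step 1: eliminate the free matrices.* We have $\Omega_h(A,B)=\Omega_h(A_0,B_0)+Sym(MFR)$. Testing (4) on $col(\zeta,FR\zeta)$ and using $\|F\|\le1$ gives $\Omega_h(A,B)<0$. Put

$$q(x,y,v)=2x^TPv+|x|_Q^2-(1-\mu)|y|_Q^2+h|v|_Z^2-h^{-1}|x-y|_Z^2.$$

Taking $v=Ax+By$ and $w=(y-x)/h$ in (3) shows that $q(x,y,Ax+By)$ is negative definite in $(x,y)$. Absorbing cross terms, we obtain $\varepsilon>0$ such that, for all vectors $x,y,f$,

$$q(x,y,Ax+By+f)\le-\varepsilon(|x|^2+|y|^2)+L|f|^2.\tag{6}$$

Since $\mu\ge0$, the choice $y=x$, $f=0$ gives $Sym(PH)<0$ for $H=A+B$. So $H$ is Hurwitz.

*Step 2: subtract the delay-free solution.* Let $z(t)=E(t)\phi(0)$ for $t\ge0$, and $z=\phi$ on $[-\tau,0]$. Then $e=x-z$ has zero history, and $e=I^\alpha v$ with

$$v=Ae+Be_d+f,\qquad f=B(z_d-z).$$

By Lemma 2, $|z|\le L\|\phi\|_\infty$ everywhere, and $|\dot z(t)|\le L\|\phi\|_\infty t^{-1-\alpha}$ for $t\ge1$. Since $d\le\tau$, it follows that $\|f\|_{L^2(0,\infty)}\le L\|\phi\|_\infty$. Now (5) and (6) give, for every $t_1$,

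$$0\le\int_0^{t_1}q(e,e_d,v)\le-\varepsilon\int_0^{t_1}(|e|^2+|e_d|^2)+L\|\phi\|_\infty^2.$$

Therefore $g=B(x_d-x)=B(e_d-e)+f$ satisfies $\|g\|_{L^2(0,\infty)}\le L\|\phi\|_\infty$.

*Step 3: pass to pointwise bounds.* Since $D^\alpha x=Hx+g$, we have $x=z+K*g$. Choose $\delta>0$ with $2\|B\|\int_0^\delta\|K\|\le\frac12$, and put $K_\delta=K\mathbf 1_{(\delta,\infty)}\in L^2$. For $t\ge0$,

$$|x(t)|\le\tfrac12\max\{|x(s)|:\ t-\delta-\tau\le s\le t,\ s\ge-\tau\}+|z(t)|+|(K_\delta*g)(t)|.\tag{7}$$

The convolution of two $L^2$ functions is bounded by the product of their norms. It also tends to zero, by approximation with compactly supported functions. So the last two terms of (7) are at most $L\|\phi\|_\infty$ and tend to zero.

Taking maxima over finite intervals in (7) gives $\sup|x|\le L\|\phi\|_\infty$. Taking upper limits then gives $\limsup|x|\le\frac12\limsup|x|$, so $x(t)\to0$. ∎

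The constant $c_\alpha$ cannot be lowered.

**Proposition 1:** Let $0<\alpha<1$, $0\le\mu<1$ and $0<h<c_\alpha\tau^\alpha$. There is a two-dimensional system (1), with no uncertainty and $d\equiv\tau$, that satisfies (4) and has an unbounded solution.

**Proof:** Some $\omega>0$ satisfies $h\omega^\alpha<|1-e^{-i\omega\tau}|$. By continuity, there are $\varepsilon>0$ and $s$ near $i\omega$, with $\operatorname{Re}s>0$, such that

$$k=\frac{s^\alpha+\varepsilon}{1-e^{-s\tau}}\quad\text{satisfies}\quad|k|<\frac1h.$$

Identify $\mathbb R^2$ with $\mathbb C$, and let $A$ and $B$ be multiplication by $k-\varepsilon$ and $-k$. Then $A+Be^{-s\tau}=s^\alpha$, so Lemma 3 gives an unbounded solution. Take

$$P=\varepsilon I,\quad Q=0,\quad Z=h^{-1}I,\quad N=h^{-2}col(-I,I,0,0),\quad T=-col(\varepsilon I,0,I,0).$$

With $p=x-y$, the form (3) equals

$$-\varepsilon^2|x|^2-(h^{-2}-|k|^2)|p|^2-|v+\varepsilon x-kp|^2-|w+p/h|^2.$$

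This is negative definite. Since $M$ and $R$ vanish, (4) holds. ∎

**Corollary 1:** Consider the assertion of [1, Theorem 1] that, in every dimension, (4) with $h=\tau$ implies robust asymptotic stability of (1) under (2). Let $0\le\mu<1$.

1. It is true for every $\alpha\in(0,1)$ if $\tau\ge\kappa$.
2. For a given $\alpha$, its restriction to constant delays is true if and only if $\tau^{1-\alpha}\ge c_\alpha$.
3. For $\mu=0$, it is true for all $\alpha\in(0,1)$ if and only if $\tau\ge2$.

**Proof:** The first two claims follow from Theorem 1 and Proposition 1 with $h=\tau$. For the third, $\kappa=2$ gives sufficiency. If $\tau<2$, then $c_\alpha\tau^\alpha\ge2(\tau/\pi)^\alpha>\tau$ for small $\alpha$, and Proposition 1 applies. ∎

### 3.2. *Robust stabilization*

Consider the interval plant $D^\alpha x=Ax+Bu_d$, where $B$ may be rectangular. Its output is $Cx$, with $C$ of full row rank. The controller

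$$D^\alpha x_C=A_Cx_C+B_CCx,\qquad u=C_Cx_C+D_CCx,$$

of any prescribed order $n_c\ge0$, gives a closed loop of the form (1) with matrices

$$\mathcal A=\begin{bmatrix}A&0\\B_CC&A_C\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}BD_CC&BC_C\\0&0\end{bmatrix}.$$

A second repair is needed here, because the substitution (48) of [1] does not match the matrix products in its inequality (47). We use the equality constraint of Crusius and Trofino [13].

Take $P,Q,Z,N,\eta$ as before, in the closed-loop dimension. Add a symmetric variable $X=diag(X_S,X_C)$ and variables $S,W_1,\dots,W_4$. Let $\Phi_h$ be the symmetric matrix of the form (3) with its last term replaced by

$$2(x+y+v)^T\left(Xv-\begin{bmatrix}A_0X_S&0\\W_2C&W_1\end{bmatrix}x-\begin{bmatrix}B_0W_4C&B_0W_3\\0&0\end{bmatrix}y\right).$$

Also set

$$\hat M=-col(I,I,I,0)\begin{bmatrix}M_A&M_B\\0&0\end{bmatrix},\qquad\hat R\zeta=col\big(R_A[X_S\ \ 0]x,\ R_B[W_4C\ \ W_3]y\big).$$

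**Theorem 2:** Let $0<\alpha<1$, assume (2), let $h$ be admissible, and let $C$ have full row rank. Suppose that

$$CX_S=SC,\qquad\begin{bmatrix}\Phi_h+\eta\hat M\hat M^T&\hat R^T\\\hat R&-\eta I\end{bmatrix}<0.\tag{8}$$

Then $X$ and $S$ are invertible, and the controller

$$A_C=W_1X_C^{-1},\quad B_C=W_2S^{-1},\quad C_C=W_3X_C^{-1},\quad D_C=W_4S^{-1}$$

makes the closed loop asymptotically stable for all $A,B$ in the intervals.

**Proof:** The $(v,v)$ block of (8) gives $hZ+2X<0$, so $X$ is invertible. Then $SC=CX_S$ has full row rank, so $S$ is invertible. Moreover, $B_CCX_S=W_2C$ and $D_CCX_S=W_4C$.

Testing (8) on $col(\zeta,F^T\hat M^T\zeta)$ gives $\Phi_h+Sym(\hat MF\hat R)<0$. This is the matrix of the form (3) with last term

$$2(x+y+v)^T(Xv-\mathcal AXx-\mathcal BXy).$$

Congruence by $diag(X^{-1},X^{-1},X^{-1},X^{-1})$ yields $\Omega_h(\mathcal A,\mathcal B)<0$. Here $T_i=X^{-1}$, and each $Y\in\{P,Q,Z,N_i\}$ is replaced by $X^{-1}YX^{-1}$. Theorem 1 now applies. ∎

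## 4. Numerical examples

Both examples are exact and can be checked by hand.

### 4.1. Example 1 (failure of the original stability theorem)

Let $\tau=1/20$, take any $\mu\in[0,1)$, and consider

$$D^{1/2}x(t)=9x(t)-10x(t-d),\qquad d=\frac{\ln2}{16}<\tau.\tag{9}$$

Use intervals of zero width, and choose

$$P=3,\quad Q=0,\quad Z=20,\quad T_1=T_2=T_3=-1,\quad(N_1,N_2,N_3)=(-400,400,0),\quad\eta=1.$$

With $h=\tau$ and $p=x-y$, the form (3) is

$$\begin{aligned}&6xv+v^2-w^2-800p^2-40pw-2(2x-p+v)(v+x-10p)\\&\qquad=-(w+20p)^2-(v-11p)^2-\left(2x-\tfrac{21}2p\right)^2-\tfrac{755}4p^2.\end{aligned}$$

This is negative definite, so the hypotheses of [1, Theorem 1] hold. However, $s=16$ satisfies $s^{1/2}=4=9-10e^{-sd}$. By Lemma 3, (9) has an unbounded solution.

The zero-input system $D^{1/2}x=9x$ is also unstable, so the other reading of that theorem fails too. Since the LMI is strict, the counterexample persists for intervals of small positive width around these coefficients.

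By Theorem 1, the same matrices with $h=1/20$ do certify stability for delays satisfying (2) with the smaller bound $1/(400\kappa)$.

### 4.2. Example 2 (failure of the original stabilization theorem)

Take the plant $A=9$, $B=C=1$, with no uncertainty and with $\alpha,\tau,\mu,d$ as above. Let $n_c=0$, an order that [1] allows. In (35)–(36) of [1], choose $T_S=-1$, $W_4=10$ and $Z=10$, with $P,Q,N_i,\eta$ as in Example 1.

The symmetrization in (36) of [1] doubles $Z$, so the resulting matrix is exactly the negative definite matrix of Example 1. Formula (37) of [1] returns $D_C=-10$. The closed loop is therefore the unstable system (9).

## 5. Conclusion

The two theorems of [1] are false at their stated strength. Replacing $\tau$ by an admissible $h$ repairs the stability criterion, and the proof reduces to integrating one quadratic inequality and splitting one convolution. Stabilization follows under an added equality constraint. For constant delays, the range of $h$ in the stability criterion is exact. For time-varying delays, we do not claim that $\kappa^{1-\alpha}$ is optimal, and we leave undecided the validity of the uncorrected criterion when $c_\alpha^{1/(1-\alpha)}\le\tau<\kappa$.
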